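# Polynomial-Time Covariance Estimation at the Optimal Rate under a Finite Fourth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computable covariance estimators for heavy-tailed data lose logarithmic factors, while the published rate-optimal estimators assume norm equivalence and have no known efficient implementation. We give a fully data-driven estimator that runs in time polynomial in $n$, $d$ and $1/\delta$. For every distribution with a finite fourth moment, its operator-norm error is at most
$$C\big(\sigma_0+\sigma_{\rm w}\sqrt{\log((n\wedge d)/\delta)}\big)/\sqrt n$$
with probability $1-\delta$. Here $\sigma_0$ is the Wei–Minsker scale and $\sigma_{\rm w}\le\sigma_0$ is a one-dimensional fourth-moment scale. This rate is minimax optimal, and radial clipping cannot attain it at any radius. We also determine the price of data-driven calibration relative to the central-limit benchmark of each distribution: it is of order $\sqrt{\log d/\log\log d}$.

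## 1 Introduction

This paper asks how accurate a covariance estimator can be if it must be computable, may use no parameter of the distribution, and assumes only a finite fourth moment.

He and Yan (2026) approach this question through radial clipping. Their rule QTES selects the radius from the data. Under norm equivalence, its remainder exceeds the optimal rate by the square root of the effective rank $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|$. Their benchmark is the estimator of Wei and Minsker (2017), supplied with the first of the two scales
$$\sigma_0^2=\big\|\mathbb E|Z|^2ZZ^\top\big\|,\qquad \sigma_{\rm w}^2=\sup_{|v|=1}\mathbb E\langle Z,v\rangle^4 .$$
These satisfy $\sigma_{\rm w}\le\sigma_0\le\sqrt d\,\sigma_{\rm w}$. The benchmark has the error bound $C\sigma_0\sqrt{\log(2d/\delta)/n}$. We show that a polynomial-time estimator that knows neither scale can move the logarithm from $\sigma_0$ to $\sigma_{\rm w}$.

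The main idea is to remove groups of observations as well as single ones. Once long observations are discarded, the excess error comes from rare clusters of logarithmically many aligned points. Different clusters are nearly orthogonal, so their effects do not add up. Random signs reveal a cluster, and a local filter removes it at little cost in bias.

**Related work and calibration gap.** Under a finite fourth moment, truncation estimators are easy to compute, but their logarithmic factor multiplies the matrix variance (Wei and Minsker, 2017; Minsker, 2018). Under $L_4$–$L_2$ norm equivalence, Abdalla and Zhivotovskiy (2026) and Oliveira and Rico (2024) attain the optimal effective-rank rate, following Catoni and Giulini (2017) and Mendelson and Zhivotovskiy (2020). Their estimators optimize over all directions. Cherapanamjeri et al. (2020) give polynomial-time estimators with weaker rates under certifiable eighth moments, together with evidence of a computational barrier at exponentially small $\delta$.

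General-norm estimators inherit the expected error of the sample mean (Lugosi and Mendelson, 2019). Aden-Ali et al. (2026) show that this can be suboptimal for $\ell_p$ norms, and Section 3 shows the same for covariance matrices. Bartl and Mendelson (2025) reach a Gaussian benchmark by chaining, using prior knowledge of $L_2$ distances.

Several ingredients come from earlier work. Sparse sub-sums and the graph of large inner products appear in Tikhomirov (2018). Our deletion step is a local version of the filter of robust statistics (Diakonikolas and Kane, 2023). We select the level by the method of Lepski (1991), and we count clusters with the theorem of Park and Pham (2024).

**Contributions.**

- We construct a data-driven, minimax-optimal estimator. It runs in polynomial time whenever $1/\delta$ is polynomial in $n$ and $d$ (Theorem 2 and Proposition 4).
- We prove a Khintchine inequality for rank-one matrices in which the logarithm multiplies only the weak variance (Theorem 3).
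- We determine, up to constants, the factor by which data-driven estimators must exceed the central-limit benchmark (Theorem 5).

**Data model.** We observe independent $Z_1,\dots,Z_n\sim P$ in $\mathbb R^d$ with $\mathbb EZ=0$ and $\mathbb E|Z|^4<\infty$. The target is $\Sigma=\mathbb EZZ^\top$.

**Notation.** We write $|\cdot|$ for the Euclidean norm or cardinality, and $\|\cdot\|$ for the operator norm. For unit $v$, let $f_v(z)=\langle z,v\rangle^2$. Given vectors $z_i$, put
$$X_i=z_iz_i^\top,\qquad S_J=\sum_{i\in J}X_i,\qquad s_q(J)=\max_{W\subset J,\ |W|\le q}\|S_W\|.$$
The norm $\|S_J\|$ equals that of the Gram matrix of $(z_i)_{i\in J}$. The letters $C,c$ denote positive universal constants that may change between occurrences.

## 2 Method and Main Results

Section 2.1 describes the estimator at a fixed level, and Section 2.2 selects the level. Section 2.3 states the inequality that controls the variance. Section 2.4 discusses optimality. All proofs are in the appendices.

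### 2.1 Cluster filtering

The procedure uses universal constants $k_0$, $K_1$ and $C_1$, which are fixed in the proofs. Set
$$k=k_0+\big\lceil\log((n\wedge d)/\delta)\big\rceil .$$
Distinct points $i,j$ are *neighbors* if $|\langle z_i,z_j\rangle|\ge1/k$, and *strong neighbors* if $|\langle z_i,z_j\rangle|\ge k^{-1/8}$. A *star* is a point together with $1000$ of its strong neighbors. Distances refer to the graph of neighbors.

**Algorithm 1 (cluster filter at level $t>0$).** Put $z_i=Z_i/\sqrt t$.

1. Discard the points with $|z_i|>1$, and set aside those with $|z_i|^2\le1/k$. Call the others *medium*, and let $M$ be their index set.
2. While $M$ contains a star, delete its points from $M$.
3. Repeat the following trial $2^{k+5}n(n+k)$ times, or until $M$ is empty.
   - Choose $i\in M$ uniformly. Let $B$ be the ball of radius $\ell=\lceil\log k\rceil$ around $i$ in the graph on $M$.
   - Draw independent random signs $\varepsilon_j$. Let $v$ be a unit eigenvector for the largest eigenvalue of $\sum_{j\in B}\varepsilon_jX_j$.
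   - Let $W$ consist of the $k\wedge|B|$ points of $B$ with the largest $f_v(z_j)$. If $\sum_{j\in W}f_v(z_j)\ge2K_1$, delete one $j\in W$, chosen with probability proportional to $f_v(z_j)$.
4. Return $\hat S_t=\sum Z_iZ_i^\top$, summed over $M$ and the points set aside.

**Theorem 1 (Fixed-level guarantee).** *Let $t\ge t_0:=\sqrt n(\sigma_0+\sigma_{\rm w}\sqrt k)$. With probability at least $1-e^{-4k}$,*
$$\|\hat S_t-n\Sigma\|\le C_1t .$$

The threshold $t_0$ is unknown, but the error bound above it is known. This makes data-driven selection possible.

### 2.2 Main result

Call $t\in2^{\mathbb Z}$ *stable* if
$$\|\hat S_t-\hat S_{t'}\|\le2C_1t'\qquad\text{for all dyadic }t'\ge t. \tag{1}$$
Let $\hat t$ be the smallest stable level, and put $\hat\Sigma=\hat S_{\hat t}/n$. If arbitrarily small levels are stable, put $\hat\Sigma=0$, which is the output at all small levels.

**Theorem 2 (Data-driven estimation in polynomial time).** *For all $n$, $d$ and $\delta\in(0,1)$, and every $P$ with a finite fourth moment, with probability at least $1-\delta$,*
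$$\|\hat\Sigma-\Sigma\|\le C\,\frac{\sigma_0+\sigma_{\rm w}\sqrt{\log((n\wedge d)/\delta)}}{\sqrt n}. \tag{2}$$
*Computing $\hat\Sigma$ takes $\operatorname{poly}(n,d,1/\delta)$ real-number operations and eigendecompositions.*

The probability is over the sample and the algorithm's random choices. The only inputs are the data and $\delta$.

### 2.3 A moment inequality for rank-one sums

For fixed vectors $z_i$, independent signs $\varepsilon_i$ and an integer $q\ge1$, let
$$G=\sum_i\varepsilon_iX_i,\qquad \sigma^2=\Big\|\sum_iX_i^2\Big\|,\qquad R_q=\sup\Big\{\Big\|\sum_ih_iX_i\Big\|:\ \max_i|h_i|\le1,\ \sum_ih_i^2\le q\Big\}.$$

**Theorem 3 (Rank-one Khintchine inequality).** *For every unit vector $u$,*
$$\mathbb E|G^qu|^2\le\big(C(\sigma+R_q)\big)^{2q}.$$
*If the $z_i$ span at most $e^q$ dimensions, then $(\mathbb E\|G\|^{2q})^{1/2q}\le C(\sigma+R_q)$.*

Since $R_q^2\le q\sup_v\sum_if_v(z_i)^2$, the factor $\sqrt{\log d}$ multiplies only the weak variance. A bound of this form holds for Gaussian matrices with independent entries (Bandeira and van Handel, 2016), but fails for general matrix series (Bandeira, Boedihardjo and van Handel, 2023). The parameter $R_q$ is analogous to that of Latała and Świątkowski (2022). The proof uses the classical splitting into creation and annihilation operators. See Bandeira et al. (2026) for Fock-space methods in matrix concentration.

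### 2.4 Relation to optimal rates

**Proposition 4 (Minimax lower bound).** *Let $0<b\le a\le\sqrt d\,b$ and $\delta\le1/8$. For every estimator there is a centered $P$ with $\sigma_0\le a$ and $\sigma_{\rm w}\le b$ under which, with probability greater than $\delta$, the error is at least*
$$c\min\Big\{b,\ \big(a+b\sqrt{\log((n\wedge d)/\delta)}\big)/\sqrt n\Big\}.$$

The zero matrix has error at most $b$. Thus (2) is optimal whenever nontrivial estimation is possible.

If $\mathbb E\langle Z,v\rangle^4\le\kappa^2(v^\top\Sigma v)^2$ for all $v$, then $\sigma_{\rm w}\le\kappa\|\Sigma\|$ and $\sigma_0\le\kappa\|\Sigma\|\sqrt{r(\Sigma)}$. Hence (2) recovers the optimal rate $\kappa\|\Sigma\|\sqrt{(r(\Sigma)+\log(1/\delta))/n}$ as soon as $r(\Sigma)+\log(1/\delta)\ge\log(n\wedge d)$. In particular, it does so for $\delta=1/n$, in polynomial time.

A more demanding benchmark comes from the central limit theorem. Let $G_P$ be the centered Gaussian matrix whose entries have the same covariances as those of $ZZ^\top$. Put $g(P)=\|\Sigma\|+\mathbb E\|G_P\|$.

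**Theorem 5 (Price of calibration).** *Let $d$ exceed a universal constant, and let $L=\log d/\log\log d$.*

1. *There is a data-driven radial truncation whose error is at most $Cg(P)\sqrt{L/n}$ with probability at least $3/4$, for every $P$ with a finite fourth moment.*
2. *If $n\ge d$, then for every estimator there is such a $P$, with $g(P)>0$, under which the error is at least $cg(P)\sqrt{L/n}$ with probability at least $1/2$.*

The loss in part 2 persists however large $n$ is.

## 3 An analytic benchmark

The following example shows that choosing a better radius cannot give (2). Let $m=\lceil\log D\rceil$, $d=D+m$ and $n=D+m^2$. For each $j\le D$, let $Z=\pm e_j$ with total probability $1/n$. Otherwise let $Z$ be uniform on the unit sphere of the last $m$ coordinates. Then
$$n\Sigma=I_D\oplus mI_m,\qquad n\sigma_0^2=m,\qquad n\sigma_{\rm w}^2\le3 .$$
At fixed confidence, Theorem 2 gives error $O(\sqrt{\log d}/n)$.

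All observations have norm one, so radial clipping multiplies the sample covariance by a scalar $\theta$. With probability tending to one, some $e_j$ is drawn at least $L/2$ times, by the classical occupancy bound, and at most $1.2m^2$ points fall in the second block. If $\theta\ge1/2$, the first block gives error at least $(L/4-1)/n$. If $\theta<1/2$, the trace of the second block gives error at least $0.4m/n$. Even the best radius in hindsight therefore loses a factor $c\sqrt{\log d}/\log\log d$.

## 4 Discussion and conclusion

A finite fourth moment is enough for an estimator that is computable, data-driven and minimax optimal. The additional step beyond radial clipping is the removal of small aligned clusters.

The result has three limitations. The universal constants are very large, and we make no claim about practical performance. The running time is polynomial in $1/\delta$ rather than in $\log(1/\delta)$. Finally, the guarantee concerns centered, uncontaminated samples.

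## Appendix A. Proofs of the Variance Ingredients

Throughout the appendices we use symmetrization and contraction (Ledoux and Talagrand, 1991), and the following results. The first two are consequences of the matrix Chernoff and intrinsic Bernstein inequalities (Tropp, 2015, Chapters 5 and 7).

**(T1)** If $0\preceq Y_j\preceq bI$ are independent $N\times N$ matrices and $q\ge1\vee\log N$, then
$$\Big(\mathbb E\Big\|\sum Y_j\Big\|^q\Big)^{1/q}\le C\Big(\Big\|\sum\mathbb EY_j\Big\|+qb\Big).$$

**(T2)** Let $Y_j$ be independent, centered and symmetric, with $\|Y_j\|\le1$. If $V=\sum\mathbb EY_j^2\preceq vI$ and $x\ge\sqrt v+1$, then
$$\mathbb P\Big(\Big\|\sum Y_j\Big\|\ge x\Big)\le8(1+\operatorname{tr}V/v)\,e^{-x^2/(2v+x)}.$$

**(T3)** (Park and Pham, 2024, Theorem 1.2.) Let $F(J)=\sup_\lambda\sum_{i\in J}\lambda_i$ for a family of nonnegative weights on a finite set $N$, with $0<F(N)<\infty$. Let $N_p$ contain each point independently with probability $p\in(0,1)$. There is a family $\mathcal U$ with $\sum_{U\in\mathcal U}p^{|U|}\le1/2$ such that every $J$ with $F(J)\ge C\,\mathbb EF(N_p)$ contains a member of $\mathcal U$.

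### A.1 Proof of Theorem 3

Write $R=R_q$, and let $\|\cdot\|_2$ be the $L_2$ norm over the signs. For a function $\psi$ of the signs, let $\psi^{(i)}$ be its value after flipping $\varepsilon_i$. Put
$$\partial_i\psi=\varepsilon_i(\psi-\psi^{(i)})/2,\qquad E_i\psi=(\psi+\psi^{(i)})/2 .$$
Neither depends on $\varepsilon_i$. Fix a scalar function $\phi$, and define
$$h_i=\partial_i\phi,\qquad H=\sum_ih_iX_i,\qquad \Phi=\Big(\phi^2+\frac1q\sum_ih_i^2\Big)^{1/2}.$$
For vector-valued $w$, let $\mathcal D(w)=\mathbb E\Phi^2|w|^2+\mathbb E\phi^2\sum_i|\partial_iw|^2$.

*Step 1: $\|Hw\|_2^2\le CR^2\mathcal D(w)$ for every $w$.*

The random set $B=\{i:|h_i|>\Phi\}$ has at most $q$ elements, and $\|\sum_{i\notin B}h_iX_i\|\le R\Phi$. Since $X_i\succeq0$ and $\|S_B\|\le R$, Cauchy–Schwarz gives
$$\Big|\sum_{i\in B}h_iX_iw\Big|^2\le R\sum_{i\in B}h_i^2\,w^\top X_iw .$$
For $i\in B$ we have $|\phi^{(i)}|\ge2|h_i|-|\phi|\ge|h_i|$. Hence $\mathbf 1_{i\in B}h_i^2\le h_i^2\wedge(\phi^{(i)})^2$. Flip $\varepsilon_i$ in the $i$th expectation and use $w^{(i)}=w-2\varepsilon_i\partial_iw$. This gives
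$$\mathbb E\sum_{i\in B}h_i^2\,w^\top X_iw\le2\,\mathbb E\sum_i(h_i^2\wedge\phi^2)\,w^\top X_iw+8R\,\mathbb E\phi^2\sum_i|\partial_iw|^2 .$$
The weights $h_i^2\wedge\phi^2$ are at most $\Phi^2$ and sum to at most $q\Phi^2$. So $\|\sum_i(h_i^2\wedge\phi^2)X_i\|\le R\Phi^2$, which proves the step.

*Step 2: $\|\phi Gw\|_2\le C(\sigma+R)\mathcal D(w)^{1/2}$.*

For $\psi=\phi w$, write
$$G\psi=\sum_i\varepsilon_iX_iE_i\psi+\sum_iX_i\partial_i\psi .$$
Here $\partial_i\psi=h_iw+y_i$, where $y_i=\phi^{(i)}\partial_iw$ and $\sum_i\|y_i\|_2^2\le\mathcal D(w)$. The second sum therefore has norm at most $\|Hw\|_2+\sigma\mathcal D(w)^{1/2}$.

For $i\ne j$, expanding $\psi$ in $\varepsilon_i$ and $\varepsilon_j$ shows that
$$\mathbb E\,\varepsilon_i\varepsilon_j\langle X_iE_i\psi,X_jE_j\psi\rangle=\mathbb E\langle X_i\partial_j\psi,X_j\partial_i\psi\rangle .$$
The right side is nonnegative for $i=j$. The squared norm of the first sum is thus at most $\sigma^2\|\psi\|_2^2$ plus
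$$\sum_{i,j}\mathbb E\langle X_i\partial_j\psi,X_j\partial_i\psi\rangle=\|Hw\|_2^2+2\sum_i\mathbb E\langle HX_iw,y_i\rangle+\sum_{i,j}\mathbb E\langle X_iy_j,X_jy_i\rangle .$$
The last term is at most $\sum_{i,j}\|X_iy_j\|_2^2\le\sigma^2\mathcal D(w)$. For the middle term, apply Step 1 to each $X_iw$ and use $\sum_i\mathcal D(X_iw)\le\sigma^2\mathcal D(w)$. It is at most $CR\sigma\mathcal D(w)$. This proves the step.

*Step 3: recursion.*

For $0\le j\le q$, let $N_j$ be the least constant such that $\|\phi G^ju\|_2\le N_j\|\phi\|_2|u|$ for all fixed $u$ and all polynomials $\phi$ of degree at most $q-j$. Then $N_0=1$.

Take $\deg\phi\le q-j-1$, $\|\phi\|_2=|u|=1$ and $w=G^ju$. Since $\sum_i\|h_i\|_2^2\le q$, we have $\mathbb E\Phi^2|w|^2\le2N_j^2$. Because $X_i$ has rank one, telescoping gives
$$\phi\,\partial_iw=\sum_{l+m=j-1}\chi_{i,m}\,(G^{(i)})^lz_i,\qquad \chi_{i,m}=\phi\,\langle z_i,G^mu\rangle .$$
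Each $\chi_{i,m}$ is a scalar polynomial of degree at most $q-l$. Flipping $\varepsilon_i$ preserves its degree and norm, so the $(l,m)$ term has norm at most $N_l|z_i|\|\chi_{i,m}\|_2$. Also $\sum_i|z_i|^2\|\chi_{i,m}\|_2^2\le\sigma^2N_m^2$. Step 2 now yields
$$N_{j+1}\le\lambda\Big(N_j+\sigma\sum_{l+m=j-1}N_lN_m\Big),\qquad \lambda=C(\sigma+R)\ge\sigma .$$
By induction, $N_j\le\lambda^jc_j$, where $c_0=1$ and $c_{j+1}=c_j+\sum_{l+m=j-1}c_lc_m$. These are the Motzkin numbers, so $c_j\le3^j$.

Taking $j=q$ and $\phi=1$ proves the first claim. Summing over an orthonormal basis of the span proves the second. ∎

### A.2 Random vectors

Let $s_q$ refer to the whole family. Separating the $q$ largest values of $f_v(z_i)$ gives, for every $\theta>0$,
$$R_q\le s_q+\Big(1\vee\frac{s_q}{q\theta}\Big)\Big(q\sup_v\sum_i(f_v(z_i)\wedge\theta)^2\Big)^{1/2}. \tag{3}$$
Suppose that all $|z_i|\le1$, and let $\Delta_\tau$ be the maximal degree of the graph $\{|\langle z_i,z_j\rangle|\ge\tau\}$. Row sums of the Gram matrix give
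$$s_q\le1+\Delta_\tau+q\tau. \tag{4}$$

**Lemma 6.** *Let $z_i$ be independent, with $|z_i|\le1$, and span at most $e^q$ dimensions. Suppose $\|\sum\mathbb EX_i^2\|\le a^2$ and $\sup_v\sum\mathbb Ef_v(z_i)^2\le b^2$. With $\bar s=1+(\mathbb Es_q^2)^{1/2}$,*
$$\rho:=\mathbb E\Big\|\sum_i\varepsilon_iX_i\Big\|\le C(a+b\sqrt q+\bar s).$$

*Proof.* Take $\theta=\bar s/q$. Symmetrization and contraction give
$$\mathbb E\sigma^2\le a^2+2\rho,\qquad q\,\mathbb E\sup_v\sum_i(f_v(z_i)\wedge\theta)^2\le qb^2+8\bar s\rho .$$
Theorem 3, (3) and Cauchy–Schwarz imply $\rho\le C(a+b\sqrt q+\bar s+\sqrt{\bar s\rho})$. Solve for $\rho$. ∎

## Appendix B. Auxiliary Results on Clusters

From now on $k\ge k_0$ is large, $s=s_k$ and $p=k^{-3}$. A *pool* is a fixed family $(z_i)_{i\in\Omega}$ of medium vectors satisfying
$$|\Omega|\le e^{10k},\qquad p\Big\|\sum_{i\in\Omega}X_i^2\Big\|\le20,\qquad p\sup_v\sum_{i\in\Omega}f_v(z_i)^2\le\frac{20}k. \tag{5}$$
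Its Gram matrix $\Gamma$ satisfies $\|\Gamma\|\le20k^4$ and $\sum_j\Gamma_{ij}^2\le20k^4$. So a ball of radius $r$ in $\Omega$ has at most $k^{7r}$ points. By the last condition in (5), each point has at most $20k^{-1/2}/p$ strong neighbors.

Call a family $\mathcal V$ of nonempty subsets of $\Omega$ *$\epsilon$-rare* if its members have at most $k$ points and
$$\sum_{V\in\mathcal V:\ i\in V}(e^2p)^{|V|}\le\epsilon\qquad\text{for all }i\in\Omega .$$
For the family $\mathcal V_1$ of stars, this sum is at most $2(20e^2k^{-1/2})^{1000}$. Thus $\mathcal V_1$ is $k^{-400}$-rare.

### B.1 Large sub-sums contain rare sets

**Lemma 7.** *There is a universal $K_1$ with the following property. Every pool has an $\exp(-k^{1/9})$-rare family $\mathcal V_2$ such that each star-free $J\subset\Omega$ with $s(J)>K_1$ contains a member of $\mathcal V_2$.*

*Proof. Step 1: small pools.* Let $N\subset\Omega$ be nonempty with $|N|\le k^{15}$. Let $N'$ keep each point independently with probability $e^3p$. The maximal number of strong neighbors in $N'$ is at least $m$ with probability at most $k^{15}(Ck^{-1/2})^m$. Hence (4) and Lemma 6, with $q=\lceil15\log k\rceil$, give $\mathbb E\|\sum_{N'}\varepsilon_iX_i\|\le C$.

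Now $s(N')\le1+\sup_v\sum_{N'}(f_v(z_i)-1/k)_+$, and $(x-1/k)_+\le kx^2$. Symmetrization, contraction and (5) give $\mathbb Es(N')\le C$. By (T3), there are a universal $C_2$ and a family $\mathcal U_N$ with
$$\sum_{U\in\mathcal U_N}(e^3p)^{|U|}\le\tfrac12$$
such that every $J\subset N$ with $s(J)\ge C_2$ contains a member.

*Step 2: localization.* Put $m_j=k^{j/16}$, $K_*=C_2+2000$ and $K_1=16K_*$. Let $J$ be star-free with $s(J)>K_1$. By (4), its subsets of size at most $m_2$ have $\|S_W\|\le1001$. Take the least $j\ge2$ for which some $W\subset J$ has $|W|\le m_j$ and $\|S_W\|>jK_*$. Then $3\le j\le16$.

The points with fewer than $k^{1/8}$ neighbors in $W$ have absolute Gram row sums at most $1002$ within $W$. Removing them lowers the norm by at most $1002$. The entries between different components of the remaining graph form a matrix of norm at most $1$. So some component $A$ has $\|S_A\|>jK_*-1003$.

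Choose a maximal $D\subset A$ whose closed neighborhoods in $W$ are disjoint. Then $|D|\le m_{j-2}$. Also $A\subset N(D)$, where $N(D)$ is the set of points of $\Omega$ within distance $2$ of $D$. Thus $D$ is connected by steps of length at most $5$, and $|N(D)|\le k^{15}$.

By the minimality of $j$, every $T\subset A$ with $|T|\le m_{j-1}$ satisfies $s(A\setminus T)\ge K_*-1003\ge C_2$. We can therefore extract disjoint members of $\mathcal U_{N(D)}$ from $A$ until their union has more than $m_{j-1}$ points.

*Step 3: counting.* Consider all $3\le j\le16$ and all $D\subset\Omega$ with $|D|\le m_{j-2}$ that are connected by steps of length at most $5$. Let $\mathcal V_2$ consist of the disjoint unions of members of $\mathcal U_{N(D)}$ with size in $(m_{j-1},k]$. For fixed $(j,D)$, these sets satisfy
$$\sum_V(e^2p)^{|V|}\le e^{-m_{j-1}}\sum_{l\ge1}2^{-l}=e^{-m_{j-1}}.$$
If $i\in N(D)$, then $D$ is traced by a walk from $i$ with at most $2m_{j-2}$ such steps. There are at most $k^{70m_{j-2}}$ possibilities for $D$. Finally,
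$$\sum_{j=3}^{16}\exp(70m_{j-2}\log k-m_{j-1})\le\exp(-k^{1/9}).\qquad∎$$

### B.2 Rare sets form nearly orthogonal cells

Let $\omega$ keep each point of $\Omega$ independently with probability $p$. Go through a family $\mathcal V$ in a fixed order. *Accept* $V$ if it lies in $\omega$ and is disjoint from the sets already accepted. Let $O$ be the union of the accepted sets. Every member of $\mathcal V$ contained in $\omega$ meets $O$.

**Lemma 8.** *Let $r\ge2$ be an integer, let $Q=k^{10r}$, and let $\mathcal V$ be $Q^{-20}$-rare. With probability at least $1-2e^{-10k}$, the $r$-neighborhood of $O$ in $\Omega$ can be partitioned into cells with two properties.*

1. *Each cell contains at most $20k$ points of $O$, and contains the ball of radius $r$ around each of them.*
2. *If $J$ lies in the union of the cells and has at most $ak$ points in each, for an integer $a$, then $\|S_J\|\le a\,s(J)+2$.*

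*Proof.* Let $V^+$ be the $r$-neighborhood of $V$, so that $|V^+|\le Q$. Call $i,j$ *close* if $i=j$ or $|\Gamma_{ij}|\ge Q^{-2}$. Each point is close to at most $Q^5$ points. Write $V\sim V'$ if some point of $V^+$ is close to a point of $V'^+$. A cell is the union of the sets $V^+$ over a connected component of accepted sets. Distinct cells are disjoint.

*Cell sizes.* We use the tree estimate of Kotecký and Preiss (1986). Every $V'\sim V$ meets a fixed set of at most $Q^7$ points, so $\sum_{V'\sim V}(e^2p)^{|V'|}\le1$. Let $\zeta_h(V)$ be the sum of $\prod_{V'}(ep)^{|V'|}$ over trees of linked sets with root $V$ and depth at most $h$. By induction,
$$\zeta_{h+1}(V)\le(ep)^{|V|}\prod_{V'\sim V}(1+\zeta_h(V'))\le(e^2p)^{|V|}.$$
A given family of disjoint sets lies in $\omega$ with probability $\prod p^{|V|}$. So a component with more than $20k$ points of $O$ exists with probability at most $e^{-20k}|\Omega|\le e^{-10k}$.

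*Coupling.* We argue as in Riordan (2022). When $V$ is tested, the past says that the accepted points lie in $\omega$, and it imposes a decreasing event on the other points. By Harris's inequality, $V$ is accepted with conditional probability at most $p^{|V|}$. Hence we can construct independent Bernoulli variables $\eta_V$ with means $p^{|V|}$ such that $\eta_V=1$ for every accepted $V$.

*Interaction between cells.* Let $T$ be $\Gamma$ with the entries of close pairs set to zero. Then $\|T\|\le20k^4+Q^5\le Q^6$. The restriction of $T$ to the union of the cells is a principal submatrix of the block matrix $(\eta_V\eta_{V'}T_{V^+,V'^+})_{V,V'}$. Its diagonal blocks have norm at most $1/Q$.

Put $q=10k$ and $\Lambda=\sum_V\eta_V\operatorname{diag}(\mathbf 1_{V^+})$, and let $\Lambda'$ be an independent copy. Then $\mathbb E\Lambda\preceq Q^{-19}I$. Decouple by averaging over random bipartitions of $\mathcal V$. The $L_q$ norm of the off-diagonal part is then at most four times that of $\|\Lambda^{1/2}T\Lambda'^{1/2}\|$.

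Given $\Lambda'$, the matrix $\Lambda'^{1/2}T\Lambda T\Lambda'^{1/2}$ is a sum of independent positive semidefinite terms. Its mean has norm at most $Q^{-7}\|\Lambda'\|$, and each term has norm at most $Q\max_i(T\Lambda'T)_{ii}$. Applying (T1) to diagonal matrices gives
$$\big\|\,\|\Lambda'\|\,\big\|_{L_q}\le Cq,\qquad \big\|\max_i(T\Lambda'T)_{ii}\big\|_{L_q}\le C(Q^{-7}+qQ^{-3}).$$
A conditional application of (T1) now bounds the $L_q$ norm of $\|\Lambda^{1/2}T\Lambda'^{1/2}\|^2$ by $Cq^2Q^{-2}$. By Markov's inequality, the restriction of $T$ to the cells has norm at most $1$ with probability at least $1-e^{-10k}$.

On this event, the part of the Gram matrix of $J$ between different cells has norm at most $2$, because it is a restriction of $T$ minus its block diagonal. Each block within a cell has norm at most $a\,s(J)$. ∎

## Appendix C. Proofs of the Remaining Main-Text Results

### C.1 Proof of Theorem 1

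Let $\nu$ be $n$ times the law of $Z/\sqrt t$, and let $\bar\Sigma=n\Sigma/t$. Then
$$\Big\|\int|z|^2zz^\top d\nu\Big\|\le1,\qquad \sup_v\int f_v^2\,d\nu\le\frac1k,\qquad \int(|z|^4\wedge1)\,d\nu\le n\wedge d\le e^k. \tag{6}$$

*Step 1: a reference set.*

Draw $4nk^3$ independent copies of $Z/\sqrt t$, and let $\Omega$ index the medium ones. By (6), $\mathbb E|\Omega|\le4k^5e^k$. Apply (T2) to the centered versions of $X_i^2\mathbf 1_{i\in\Omega}$ and $(X_i\otimes X_i)\mathbf 1_{i\in\Omega}$, with variance bound $4k^3$ and $x=16k^2$. Both variance matrices have trace at most $4k^3e^k$. Together with Markov's inequality, this shows that (5) holds with probability at least $1-e^{-8k}$.

Select each copy independently with probability $p$, and let $\omega$ be the set of selected medium points. Apply Lemma 8 to $\mathcal V_1$ with $r=2$, and to $\mathcal V_2$ with $r=2\ell$. This gives sets $O_1$ and $O_2$, each with its own cells.

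Condition on selecting at least $2n$ copies, an event of probability at least $1/2$. The first $2n$ selected copies are still i.i.d. Label them $1,\dots,2n$. Let $\mathcal E$ be the event that (5) and both applications of Lemma 8 succeed. Then $\mathbb P(\mathcal E^c)\le e^{-7k}$.

Put $K=K_1+1$. Call $J$ *light* if $|z_i|\le1$ on $J$ and $s(J)\le K$. Define
$$I_0=\{i\le2n:|z_i|\le1\}\setminus(O_1\cup O_2).$$
On $\mathcal E$, Lemma 7 shows that $I_0$ is light, since points with $|z_i|^2\le1/k$ add at most $1$ to $s$. By Lemma 8,
$$\|S_{J\setminus I_0}\|\le40s(J)+4\qquad\text{for all }J\subset\{i\le2n:|z_i|\le1\}. \tag{7}$$

Finally, split each pair $\{i,n+i\}$ between two folds $I_1,I_2$ by a fair coin. The folds are independent samples of size $n$, and $I_0$ does not depend on the coins. We run Algorithm 1 on $I_1$. The fold $I_2$ is used only in the proof.

*Step 2: light sets have small fluctuations.*

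Define
$$g_v(z)=|z|^2f_v(z)+k\big(f_v(z)\wedge K/k\big)^2,\qquad \Theta(F)=\max_{J\subset F\text{ light}}\ \sup_v\sum_{i\in J}g_v(z_i).$$
By (6), $\int g_v\,d\nu\le2$. For $|z|\le1$, $g_v(z)$ is a $3K$-Lipschitz function of $f_v(z)$ that vanishes at zero. Theorem 3 with $q=10k$, the bound $R_{10k}\le\sqrt{10}R_k$, and (3) give
$$\Big\|\,\Big\|\sum_{i\in J}\varepsilon_iX_i\Big\|\,\Big\|_{L_{20k}}\le C\big(1+\sqrt{\Theta(F)}\big)\qquad\text{for light }J\subset F. \tag{8}$$

A difference between the folds is a difference of two Rademacher sums in the coins. Also, $\Theta$ is subadditive. By (8), contraction and Markov's inequality, with probability at least $1-2e^{-7k}$ the event $\mathcal E$ holds and
$$\|S_{I_0\cap I_1}-S_{I_0\cap I_2}\|+\sup_v\Big|\sum_{I_0\cap I_1}g_v-\sum_{I_0\cap I_2}g_v\Big|\le C\big(1+\sqrt{\Theta(I_1)+\Theta(I_2)}\big). \tag{9}$$

Let $\pi(x)=\mathbb P(\Theta(I_1)>x)$. When $\Theta(I_1)>x$, choose a witnessing pair $(J,v)$ using only the first fold. With conditional probability at least $1/2$, we have $\sum_{I_2}g_v\le4$. If $\mathcal E$ and (9) also hold, then (7) gives
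$$x\le C+C\sqrt{\Theta(I_1)+\Theta(I_2)} .$$
Hence there is a universal $x_0\ge e$ such that
$$\pi(x)\le4\pi(x^{3/2})+4e^{-7k}\qquad\text{for all }x\ge x_0 .$$
Since $g_v(z)\le(1+k)|z|^4$, (6) also gives $\pi(x)\le2ke^k/x$. Iterate $j$ times, where $10k\le(3/2)^j\le15k$. As $4^j\le Ck^4$, we obtain $\pi(x_0)\le e^{-6k}$. Thus, with probability at least $1-3e^{-6k}$,
$$\mathcal E\text{ holds},\qquad\Theta(I_1)\le x_0,\qquad\|S_{I_0\cap I_1}-S_{I_0\cap I_2}\|\le C. \tag{10}$$

In the next two steps we fix data satisfying (10). Probabilities refer to the algorithm.

*Step 3: the deletions cause little bias.*

The deleted stars are disjoint, and each meets $O_1$. So they lie in cells of $O_1$, with at most $1001\cdot20k$ deleted points in each cell.

Afterwards $M$ is star-free, and Lemma 7 gives $s(M\setminus O_2)\le K_1$. Whenever a trial deletes a point, $W\cap O_2$ therefore carries at least half of $\sum_Wf_v$. So the deleted point lies in $O_2$ with conditional probability at least $1/2$. Moreover, the ball $B$ meets $O_2$ and has diameter at most $2\ell$, so it lies in one cell of $O_2$.

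A cell contains at most $20k$ points of $O_2$. It therefore sees more than $200k$ deletions with probability at most
$$\mathbb P\big(\mathrm{Bin}(200k,1/2)\le20k\big)\le e^{-64k}.$$
Take a union bound over the cells. Let $\hat I$ be the set over which $\hat S_t$ is summed. With probability at least $1-e^{-54k}$, Lemma 8 gives
$$\|S_{(I_0\cap I_1)\setminus\hat I}\|\le Cs(I_0)+4\le C. \tag{11}$$

*Step 4: the filter finds the large sub-sums.*

Suppose that $s(M)\ge K_2$ at the start of a trial, where $K_2$ is a large constant. Take a subset attaining $s(M)$. Let $\Gamma'$ be its Gram matrix with the entries of distinct non-neighbors set to zero. This perturbation has norm at most $1$. We have
$$\|\Gamma'\|^{2\ell}\le k\max_i(\Gamma'^{\,2\ell})_{ii},$$
and a closed walk of length $2\ell$ stays within distance $\ell$ of its start. Since $k^{1/2\ell}<2$, some ball $B$ of radius $\ell$ in $M$ contains a set $W_0$ with $|W_0|\le k$ and $\|S_{W_0}\|\ge K_2/2-2$.

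The trial chooses this ball, and assigns only positive signs to $W_0$, with probability at least $2^{-k}/n$. Given this, consider two events.

- The remaining signed sum is nonnegative in the direction of a fixed top eigenvector of $S_{W_0}$. This has probability at least $1/2$.
- The signed sum over the light set $B\setminus(W_0\cup O_2)$ has norm at most $C$. By (8) and (10), this has probability at least $3/4$.

If both occur, the vector $v$ computed in the trial satisfies
$$\sum_{j\in B\cap O_2}f_v(z_j)\ge K_2/2-2-K_1-C\ge40K_1,$$
provided $K_2$ is large enough. Since $|B\cap O_2|\le20k$, the $k$ largest values sum to at least $2K_1$, and a point is deleted.

As long as $s(M)\ge K_2$, each trial thus deletes a point with probability at least $2^{-k}/(4n)$. There can be at most $n$ deletions. A binomial variable with mean $8(n+k)$ is at most $n$ with probability at most $e^{n-5(n+k)}$. Hence, with probability at least $1-e^{-5k}$, the algorithm ends with $s(\hat I)\le K_2+1$. Combining this with (7), (10) and (11) gives
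$$\mathbb P\big(\mathcal E\text{ holds and }\|S_{\hat I}-S_{I_0\cap I_2}\|\le C\big)\ge1-2e^{-5k}. \tag{12}$$

*Step 5: comparison with the population.*

Call the second fold *typical for $v$* if
$$v^\top S_{I_2}v\le v^\top\bar\Sigma v+4\qquad\text{and}\qquad v^\top S_Jv\ge v^\top\bar\Sigma v-13\ \text{ for some light }J\subset I_2 .$$
This event depends only on the second fold. For fixed $v$ it has probability at least $1/2$. To see this, take $J=I_0\cap I_2$ and apply the Chebyshev and Markov inequalities to three facts:

- The variable $v^\top S_{I_2}v$ has mean $v^\top\bar\Sigma v$ and variance at most $1$.
- Points with $|z_i|>1$ contribute at most $1$ in expectation, by (6).
- Given a pool satisfying (5), $O_1\cup O_2$ contributes at most $Ck^{-400}\|\Gamma\|$ in expectation.

On $\mathcal E$, typicality and (7) imply $|v^\top(S_{I_0\cap I_2}-\bar\Sigma)v|\le C$.

Now let $v$ attain $\|S_{\hat I}-\bar\Sigma\|$. It is independent of the second fold. For $C_1$ large enough, the event in (12) cannot hold when $\|S_{\hat I}-\bar\Sigma\|>C_1$ and the second fold is typical for $v$. Therefore
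$$\tfrac12\,\mathbb P(\|S_{\hat I}-\bar\Sigma\|>C_1)\le2e^{-5k}.$$
Since $\hat S_t=tS_{\hat I}$, the theorem follows. ∎

### C.2 Proof of Theorem 2

We may assume $t_0>0$ and $C_1\ge4$. Apply Theorem 1 to the at most $15k+1$ dyadic levels in $[t_0,e^{10k}t_0]$.

For larger levels, put $z_i=Z_i/\sqrt{t_0}$ and $H=\{i:|z_i|>1\}$. By (6), $\|\mathbb ES_H\|\le1$, and both
$$\|S_{H^c}-\mathbb ES_{H^c}\|_F^2\qquad\text{and}\qquad\sum_{i\ne j\in H}\frac{\langle z_i,z_j\rangle^2}{|z_i|^2}$$
have expectation at most $e^k$. With probability at least $1-2e^{-9k}$, both are at most $e^{10k}$.

At a level $t=ut_0$ with $u\ge e^{10k}$, the algorithm keeps all of $H^c$ and some $J\subset H$ on which $|z_i|^2\le u$. Separating the diagonal of the Gram matrix gives $\|S_J\|\le u+\sqrt{ue^{10k}}\le2u$. Hence $\|\hat S_t-n\Sigma\|\le4t$.

Altogether, with probability at least $1-e^{-k}\ge1-\delta$, we have $\|\hat S_t-n\Sigma\|\le C_1t$ for every dyadic $t\ge t_0$. The dyadic level $t_*\in[t_0,2t_0)$ is then stable. By (1),
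$$n\|\hat\Sigma-\Sigma\|\le2C_1t_*+C_1t_*\le6C_1t_0 .$$
This is (2), because $\sigma_{\rm w}\le\sigma_0$.

For the running time, each point is medium at no more than $1+\log_2k$ dyadic levels. Between the levels that have medium points, $\hat S_t$ is constant. Thus (1) requires polynomially many runs and comparisons. Each run has $2^{k+5}n(n+k)$ trials, and $2^k\le Cn/\delta$. ∎

### C.3 Proof of Proposition 4

By scaling, take $b=1$. It suffices to obtain each of the three terms separately.

*Confidence.* Compare $Z=0$ with the law that equals $\pm\alpha^{-1/4}e_1$ with total probability $\alpha$ and is zero otherwise. Take $\alpha=\min\{1/2,\log(1/(4\delta))/(2n)\}$. The second law produces the all-zero sample with probability at least $4\delta$. So under one of the two laws, the error is at least $\sqrt\alpha/2$ with probability at least $2\delta$. This also covers the other two terms when $n\wedge d$ or $a$ is bounded.

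*Dimension.* For $j\le D$, let $P_j$ be the symmetric law with mass $\alpha$ on $\{\pm Ae_j\}$, mass $\beta<\alpha$ on each other pair $\{\pm Ae_l\}$ with $l\le D$, and the rest at zero. The covariances are $A^2(\alpha-\beta)$-separated. The relative entropy of $P_j$ with respect to the law with all masses $\beta$ is at most $\alpha\log(\alpha/\beta)$. Suppose that
$$D\ge16,\qquad n\alpha\log(\alpha/\beta)\le\tfrac14\log D. \tag{13}$$
Fano's inequality then gives error at least $A^2(\alpha-\beta)/2$, with probability at least $1/2$, under some $P_j$. Take $D=\lfloor\sqrt{n\wedge d}\rfloor$, $\alpha=2\beta=\log D/(4n)$ and $A^4=1/\alpha$. Then $\sigma_0=\sigma_{\rm w}=1$, and the error is at least $\sqrt\alpha/4$.

*Matrix scale.* Let $m=\lfloor a^2\rfloor$ and $\theta=c\min\{1,\sqrt{m/n}\}$. Consider $N(0,(I_m+\theta uu^\top)/4)$ for $e^{c'm}$ unit vectors $u$ whose pairwise inner products are at most $1/2$ in absolute value. These laws have $\sigma_{\rm w}\le1$ and $\sigma_0\le a$. Their covariances are $\theta/8$-separated, and their relative entropies with respect to $N(0,I_m/4)$ are at most $\theta^2/4$. Fano's inequality gives error at least $\theta/16$ with probability at least $1/2$. ∎

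### C.4 Proof of Theorem 5

*Lower bound.* Use the laws $P_j$ above with $D=d$, $A=1$, $\alpha=L/(8n)$ and $\beta=1/(n\log d)$. Condition (13) holds, and
$$g(P_j)\le C(\sqrt\alpha+\sqrt{\beta\log d})\le C\sqrt\alpha .$$
Under some $P_j$, the error is at least $\alpha/4\ge cg(P_j)\sqrt{L/n}$ with probability at least $1/2$.

*Upper bound.* Let $\tilde S_t=\sum_iZ_iZ_i^\top\mathbf 1\{|Z_i|^2\le t\}$. Fix $t\ge t_1:=g(P)\sqrt{n/L}$, and let $\nu$ be $n$ times the law of $Z/\sqrt t$.

For an independent standard normal $\xi$, consider the Gaussian matrix $\mathsf G=\sqrt n(G_P+\xi\Sigma)/t$. The process $v^\top\mathsf Gv$ has covariance $\int f_uf_v\,d\nu$, and $\mathbb E\|\mathsf G\|\le\sqrt L$. Therefore
$$\Big\|\int|z|^2zz^\top d\nu\Big\|=\|\mathbb E\mathsf G^2\|\le CL. \tag{14}$$

Take a maximal orthonormal system $v_1,\dots,v_N$ with $\int f_{v_j}^2d\nu\ge4$. By (14), each $f_{v_j}$ has inner product greater than $1$ with at most $CL$ of the others. So at least $N/(CL)$ of these functions are $2$-separated in $L_2(\nu)$. Sudakov's inequality gives $N\le e^{CL}$. Let $\Pi$ project onto the span of the $v_j$. By maximality, $\int f_v^2d\nu\le4$ whenever $\Pi v=0$.

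Put $z_i=t^{-1/2}Z_i\mathbf 1\{|Z_i|^2\le t\}$, $G=\sum_i\varepsilon_iX_i$ and $\rho=\mathbb E\|G\|$. Then
$$\|G\|\le2\|G\Pi\|+\|\Pi^\perp G\Pi^\perp\| .$$

For the first term, use $\|G\Pi\|^{2q}\le\sum_j|G^qv_j|^2$ with $q=\lceil L\rceil$. Theorem 3, the bound $R_q\le\sqrt q\,\sigma$, and $\mathbb E\sigma^2\le CL+2\rho$ give $\mathbb E\|G\Pi\|\le C\sqrt{L(L+\rho)}$.

For the second term, apply Lemma 6 to the vectors $\Pi^\perp z_i$ with $q=\lceil\log d\rceil$. Take $\tau=L^{-1/8}$. The expected number of these vectors with norm at least $\tau$ is at most $CdL^{3/2}$. A union bound gives
$$\mathbb P(\Delta_\tau\ge m)\le CdL^{3/2}\frac{(4\sqrt L)^m}{m!}.$$
So $\mathbb E\Delta_\tau^2\le CL^2$, and (4) gives $\bar s\le CL$. The second term therefore has expectation at most $CL$. It follows that $\rho\le CL$.

By (14), the bias of $\tilde S_t/t$ is at most $CL$. Symmetrization and Talagrand's concentration inequality now give
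$$\mathbb P\big(\|\tilde S_t-n\Sigma\|>CLt\big)\le e^{-L}.$$
Take a union bound over the $O(\log d)$ dyadic levels in $[t_1,2dt_1]$. With probability at least $1-CL/d$, no observation has $|Z_i|^2>dt_1$, so the bound extends to all larger levels. For large $d$, the total failure probability is below $1/4$. Apply rule (1) to $\tilde S_t$, with $CL$ in place of $C_1$. As in Appendix C.2, the selected estimator has error at most $CLt_1/n=Cg(P)\sqrt{L/n}$. ∎
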